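# Which Revenue-Utility Tradeoffs Are Tractable under Totally Unimodular Constraints? Exact Approximation Thresholds under the Small Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

We study assortment optimization under totally unimodular constraints when the objective depends on a fixed number of additive attributes of the assortment and satisfies mild monotonicity, continuity and computability conditions. Each such objective has a mixing ratio, which measures how far it is from being quasiconvex. A polynomial-size collection of candidate assortments attains this ratio up to any desired accuracy. Our main result is that, under the Small Set Expansion Hypothesis, every better constant ratio is NP-hard. Assuming only P ≠ NP, we show that a fully polynomial-time approximation scheme exists if and only if the objective is quasiconvex. Under the hypothesis, we obtain explicit thresholds for maximizing a weighted sum of revenue and utility. With the multinomial logit model and constant absolute risk aversion, the threshold falls below one exactly when the risk aversion coefficient exceeds one. With a fixed number $K$ of logit segments, it is $1/K$. With a fixed number $K$ of nests and dissimilarity parameters in $(0,1]$, it is $K^{\gamma-1}$ when all parameters equal $\gamma$, and zero when two of them differ.

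Key words: choice modeling, revenue-utility tradeoff, totally unimodular constraints, hardness of approximation

## 1. Introduction

Totally unimodular constraints give a common language for shelf limits, display locations, price ladders and precedence rules. Under the multinomial logit model, they come at almost no computational cost. Davis et al. (2013) maximize the expected revenue with one linear program (LP). Sumida et al. (2021) add the expected utility of the customer to the objective and obtain a fully polynomial-time approximation scheme (FPTAS). Their method generates candidate assortments by solving LPs and keeps the best one. They close by asking which other customer-centric objectives can be optimized efficiently, and what happens under other choice models, such as the nested logit model.

We give one answer to both questions, for objectives that depend on a fixed number of additive attributes. Assuming the Small Set Expansion Hypothesis (SSEH) and P ≠ NP, keeping the best of a collection of LP vertices is an optimal polynomial-time algorithm for every such objective that is regular in the sense of Section 2. The best approximation ratio is then a geometric constant of the objective, which we can often compute by hand.

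**Main Contributions:** Each product carries a nonnegative attribute vector of fixed dimension. The value of an assortment is $\Phi(\boldsymbol y)$, where $\boldsymbol y$ is the total attribute vector of the offered products. The mixing ratio $\rho(\Phi)$ is the worst-case ratio between the largest value of $\Phi$ on a finite set and its largest value on the convex hull of that set.

*An exact threshold for every regular objective.* One collection of candidate assortments, constructed without knowing $\Phi$, attains the ratio $\rho(\Phi)-\epsilon$ (Theorem 3.1). This direction uses standard ideas. Our main result is the converse: under SSEH, attaining $\rho(\Phi)+\epsilon$ is NP-hard whenever $\rho(\Phi)<1$ (Theorem 6.2).

*A characterization that needs only P ≠ NP.* If P ≠ NP, then a regular objective admits an FPTAS if and only if it is quasiconvex (Theorem 4.1).

*A hardness result for metric spaces.* Under SSEH, it is NP-hard to distinguish spaces in which some Lipschitz function is spread out from spaces in which any two large sets nearly touch (Theorem 5.3). The gap between the two distance scales can be any constant. This result drives our thresholds, and its proof needs no invariance principle.

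*Applications.* Table 1 gives the resulting thresholds. The last three rows hold for every nonnegative weight on the expected utility, so they also cover pure revenue maximization.

| Choice model | Objective | Threshold |
|---|---|---|
| Multinomial logit | Revenue plus utility with risk aversion $a\le 1$ | $1$ |
| Multinomial logit | Revenue plus utility with risk aversion $a>1$ | $1/\big(1+(a-1)\,a^{-a/(a-1)}\big)$ |
| Multinomial logit | Meeting a revenue target and a utility target | $0$ |
| Nested logit, $K$ nests, common dissimilarity $\gamma$ | Revenue plus utility | $K^{\gamma-1}$ |
| Nested logit, unequal dissimilarities | Revenue plus utility | $0$ |
| Mixture of $K$ multinomial logit models | Revenue plus utility | $1/K$ |

**Table 1** Approximation thresholds under SSEH, for fixed $K$ and dissimilarities in $(0,1]$. A threshold of zero means that every positive constant ratio is NP-hard.

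These thresholds are worst cases over all totally unimodular matrices. Particular constraints, such as a single cardinality limit, can be much easier.

**Related Literature:** The nested logit model is tractable without constraints when the dissimilarities are at most one and a customer who picks a nest must buy in it (Davis et al. 2014). It remains tractable under a cardinality constraint (Feldman and Topaloglu 2015). Désir et al. (2022) give approximation schemes under one capacity constraint for a fixed number of nests or segments. El Housni et al. (2024) study covering constraints under the multinomial logit model. Désir et al. (2020) prove hardness under totally unimodular constraints for the Markov chain choice model, whose revenue is not a function of a fixed number of attributes.

Our algorithm follows the grid methods of Goyal and Ravi (2013) and Mittal and Schulz (2013a) for low-rank functions. Papadimitriou and Yannakakis (2000) and Mittal and Schulz (2013b) handle more general objectives when an exact-value version of the problem is solvable in pseudopolynomial time. Our results show what happens when total unimodularity is all that we know. They are in the spirit of Raghavendra (2008), who identifies one conditionally optimal algorithm for all constraint satisfaction problems.

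SSEH is a conjecture of Raghavendra and Steurer (2010). The closest hardness result to ours is due to Manurangsi (2018), who builds on Bansal and Khot (2009) and Raghavendra et al. (2012). He shows that, under SSEH, it is hard to distinguish bipartite graphs with a biclique on nearly half of each side from those with no biclique on even a small fraction of each side. This result gives our Lemma 6.1 for an equal mixture of two classes. Doron-Arad and Shachnai (2023) use SSEH to obtain a tight bound for budgeted bipartite independent set.

To handle many classes with one totally unimodular matrix, we need large sets that are far apart rather than merely nonadjacent. Our construction borrows two ideas from Raghavendra et al. (2012): working with symmetrized tuples of vertices, and allowing some coordinates to be replaced freely. We also use the degree reduction of Papadimitriou and Yannakakis (1991), and our distance has the form of the bottleneck distance of Cohen-Steiner et al. (2007). Austin (2016) exploits a fact that we also use, namely that Lipschitz functions in the maximum norm have small total influence.

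**Organization:** Section 2 defines the problem and the mixing ratio. Section 3 constructs the candidate assortments. Section 4 characterizes the objectives with an FPTAS. Section 5 proves the result on metric spaces, and Section 6 derives the threshold from it. Section 7 gives applications, and Section 8 concludes.

## 2. Problem Formulation

An assortment of $n$ products is a vector $\boldsymbol x\in\{0,1\}^n$. The feasible set $\mathcal F=\{\boldsymbol x\in\{0,1\}^n:\mathbf A\boldsymbol x\le\boldsymbol b\}$ is nonempty, where $\mathbf A$ is totally unimodular and $\boldsymbol b$ is integral. Thus, $\mathcal P=\{\boldsymbol x\in[0,1]^n:\mathbf A\boldsymbol x\le \boldsymbol b\}$ is the convex hull of $\mathcal F$. A matrix in which every row has one $+1$, one $-1$ and zeros elsewhere is totally unimodular. This property survives appending unit rows or columns, and duplicating or negating rows (Chapter 19, Schrijver 1986).

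Fix a dimension $d$ and a set $\mathcal Y\subseteq\mathbb R^d_+$ that contains the origin. We assume that $\mathcal Y$ is closed under addition and under multiplying any one coordinate by a positive number, so it is a convex cone. Product $i$ has a rational attribute vector $\boldsymbol a_i\in\mathcal Y$, and we write $\boldsymbol y(\boldsymbol x)=\sum_i\boldsymbol a_i x_i$. For a fixed objective $\Phi:\mathcal Y\to\mathbb R_+$ that is not identically zero, we consider

$$Z^*=\max_{\boldsymbol x\in\mathcal F}\ \Phi(\boldsymbol y(\boldsymbol x)).\tag{Tradeoff}$$

The input consists of $\mathbf A$, $\boldsymbol b$ and the attribute vectors.

For example, consider the multinomial logit model with revenues $r_i$, preference weights $v_i$ and a no-purchase weight of one. We set $\boldsymbol a_i=(r_iv_i,v_i)$ and $\boldsymbol y=(R,V)$. The objective of Sumida et al. (2021) is $\Phi(R,V)=R/(1+V)+\lambda\log(1+V)$. With $K$ nests or segments, we keep one pair $(R_j,V_j)$ for each. In these applications, $\mathcal Y$ consists of the nonnegative vectors with $R_j=0$ whenever $V_j=0$.

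We call $\Phi$ *regular* if it satisfies four conditions.

- **(A1)** $\Phi(t\boldsymbol y)\le\Phi(\boldsymbol y)$ for all $t\in[0,1]$.
- **(A2)** For some constant $C$, we have $\Phi(\boldsymbol y')\ge(1+\epsilon)^{-C}\,\Phi(\boldsymbol y)$ whenever $\epsilon>0$ and $\boldsymbol y/(1+\epsilon)\le\boldsymbol y'\le(1+\epsilon)\,\boldsymbol y$.
- **(A3)** For all $\boldsymbol y_1,\dots,\boldsymbol y_k\in\mathcal Y$, the function $\boldsymbol\alpha\mapsto\Phi(\sum_c\alpha_c\,\boldsymbol y_c)$ is continuous on $\mathbb R^k_+$.
- **(A4)** For rational $\boldsymbol y$, we can compute $\Phi(\boldsymbol y)$ with relative error $\epsilon$ in time polynomial in $1/\epsilon$ and the size of $\boldsymbol y$.

Under the multinomial logit model, (A1) says that making the no-purchase option more attractive never helps. Sums and minima of regular objectives satisfy all four conditions. We define the *mixing ratio* as

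$$\rho(\Phi)=\inf\ \frac{\max_{c=1,\dots,k}\Phi(\boldsymbol y_c)}{\Phi\big(\sum_{c=1}^k\theta_c\,\boldsymbol y_c\big)},\tag{Mixing Ratio}$$

where the infimum is over all $k$, all $\boldsymbol y_1,\dots,\boldsymbol y_k\in\mathcal Y$ and all probability vectors $\boldsymbol\theta$ that make the denominator positive. By (A2), restricting to rational $\boldsymbol y_c$ does not change the infimum. We have $\rho(\Phi)\le1$, with equality if and only if $\Phi$ is quasiconvex.

To illustrate, take $\Phi(R,V)=R/(1+V)+1-(1+V)^{-2}$, which we relate to a risk-averse customer in Section 7.1. A premium product line with $\boldsymbol y_1=(1,0.01)$ has value 1.010, and a mass-market line with $\boldsymbol y_2=(0,99)$ has value 1.000. The mixture $0.99\,\boldsymbol y_1+0.01\,\boldsymbol y_2$ has value 1.245. If each line is feasible on its own, then $\mathcal P$ contains this mixture. We will show that it is hard to tell whether any feasible assortment comes close to it.

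## 3. A Collection of Candidate Assortments

Let $a_{\min}$ and $a_{\max}$ be the smallest and largest positive entries of the attribute vectors. For $\epsilon\in(0,1]$, cover $[a_{\min},n\,a_{\max}]$ by intervals of the form $[a_{\min}(1+\epsilon)^l,\,a_{\min}(1+\epsilon)^{l+1}]$. A *box* is a product of $d$ sets, each of which is $\{0\}$ or one of these intervals.

For each box, we solve an LP to look for a point $\boldsymbol x\in\mathcal P$ with $\boldsymbol y(\boldsymbol x)$ in the box. If we find one, then we write it as a convex combination of at most $n+1$ vertices of $\mathcal P$, which takes polynomial time (Corollary 14.1g, Schrijver 1986). Let $\mathsf{Cand}(\epsilon)\subseteq\mathcal F$ be the collection of all resulting vertices. Since $d$ is fixed, the total time is polynomial in the input size and $1/\epsilon$. The construction never uses $\Phi$.

**Theorem 3.1 (Candidate Assortments)** *For every regular $\Phi$, the collection $\mathsf{Cand}(\epsilon)$ includes an assortment with value at least $(1+\epsilon)^{-C}\rho(\Phi)\,Z^*$.*

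*Proof:* The attribute vector of an optimal assortment lies in some box, so the LP for this box returns a point $\overline{\boldsymbol x}$. By (A2), we have $\Phi(\boldsymbol y(\overline{\boldsymbol x}))\ge(1+\epsilon)^{-C}Z^*$. The vector $\boldsymbol y(\overline{\boldsymbol x})$ is a convex combination of attribute vectors of candidate assortments. By the definition of the mixing ratio, one of these has value at least $\rho(\Phi)\,\Phi(\boldsymbol y(\overline{\boldsymbol x}))$. ■

## 4. Characterization of Objectives with an FPTAS

Theorem 3.1 gives an FPTAS for every regular quasiconvex objective. In this section, we show that any failure of quasiconvexity, however small, rules one out. This result does not use SSEH.

**Theorem 4.1 (Characterization)** *If P ≠ NP and $\Phi$ is regular, then the* Tradeoff *problem has an FPTAS if and only if $\Phi$ is quasiconvex.*

*Proof:* Assume that $\Phi$ is not quasiconvex. Then there are rational $\boldsymbol y_1,\boldsymbol y_2\in\mathcal Y$, a rational $\mu>0$ and $\theta\in(0,1)$ such that $g(\alpha,\beta)=\Phi(\alpha\boldsymbol y_1+\beta\boldsymbol y_2)$ satisfies
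$$g(\theta,1-\theta)\ge m+3\mu,\qquad\text{where } m=\max\{g(1,0),\,g(0,1)\}.$$
We first find a point at which $g$ is controlled by a parabola. We then encode the clique problem near this point.

Let $\mathcal T=\{(\alpha,\beta)\ge 0:\alpha+\beta\le2\}$. By (A1) and (A3), there is a rational $\zeta\in(0,1/5)$ such that $g(t,0)\le m+\mu$ and $g(0,t)\le m+\mu$ for all $t\le1+5\zeta$. Fix an integer $M\ge\max_{\mathcal T}g/\zeta$ and define
$$z(\alpha,\beta)=\alpha+\beta-\zeta\alpha^2,\qquad F=g-\mu z-M\,[z-1]^+.$$
On $\mathcal T$, we have $z\ge0$ and $\alpha+\beta-4\zeta\le z\le\alpha+\beta$. Thus, $F(\theta,1-\theta)\ge m+2\mu$. If $\alpha+\beta\ge1+5\zeta$, then $z\ge1+\zeta$, so $F\le0$. The remaining boundary points of $\mathcal T$ lie on the axes, where $F\le m+\mu$. Therefore, $F$ attains its maximum over $\mathcal T$ in some fixed rational rectangle $\mathcal T_0$ in the interior of $\mathcal T$.

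By (A2), $F$ is Lipschitz on $\mathcal T_0$. Given a rational $\sigma>0$, a search over a grid with size polynomial in $1/\sigma$ finds a rational $(\alpha^*,\beta^*)\in\mathcal T_0$ at which $F$ is within $\mu\sigma^3/2$ of its maximum. Let $g^*$ and $z^*$ be the values of $g$ and $z$ at this point. The penalty $g-F$ increases in $z$ with slope at least $\mu$, so for all $(\alpha,\beta)\in\mathcal T$,
$$z(\alpha,\beta)\le z^*-\sigma^3\quad\Longrightarrow\quad g(\alpha,\beta)\le g^*-\mu\sigma^3/2.\tag{1}$$

Consider deciding whether a graph with $\nu$ vertices has a clique of size $k\le\nu$. Set $\sigma=c/\nu^2$ for a small rational constant $c\le\zeta$, and set $s=1-2\zeta\alpha^*\in(0,1)$. We create the following products.

- Each vertex $v$ gives two products with attributes $\sigma\boldsymbol y_1$ and $s\sigma\boldsymbol y_2$. Their variables satisfy $x_v+\overline x_v=1$.
- Each edge $e$ gives a product with attributes $\sigma^3\boldsymbol y_2$. We require $x_e\le x_v$ for both endpoints $v$.
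- Two products must be offered. Their attributes are $(\alpha^*-\sigma k)\,\boldsymbol y_1$ and $\big(\beta^*-s\sigma(\nu-k)-\sigma^3\binom k2\big)\,\boldsymbol y_2$.

These constraints are totally unimodular. With $u=\sum_vx_v-k$ and $w=\sum_ex_e-\binom k2$, the total attribute vector is $\alpha\boldsymbol y_1+\beta\boldsymbol y_2$, where
$$\alpha=\alpha^*+\sigma u,\qquad\beta=\beta^*-s\sigma u+\sigma^3w,\qquad z(\alpha,\beta)-z^*=\sigma^3w-\zeta\sigma^2u^2.$$
For small enough $c$, all attributes are in $\mathcal Y$ and $(\alpha,\beta)\in\mathcal T$.

If there is a clique, then we can achieve $u=w=0$, so $Z^*\ge g^*$. Assume that there is none. If $u=0$, then $w\le-1$. If $u\ne0$, then $\zeta\sigma^2u^2\ge\sigma^3\nu^2$ and $w\le\nu^2-1$. In both cases, $z\le z^*-\sigma^3$, so $Z^*\le g^*-\mu\sigma^3/2$ by (1). Since $g^*$ is bounded by a constant, the relative gap is inverse polynomial in $\nu$. An FPTAS would therefore solve the clique problem. ■

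## 5. Detecting Spread in a Metric Space

We now develop the tool that gives exact ratios. For a regular undirected graph with vertex set $\mathcal V$, let $(v,v')$ be a uniformly random edge with a random orientation. For $S\subseteq\mathcal V$, define $e(S)=\mathbb P\{v\in S,\ v'\in S\}$.

**Small Set Expansion Hypothesis** (Raghavendra and Steurer 2010). *For every $\eta>0$, there is $\delta\in(0,1)$ such that it is NP-hard to distinguish the following two cases for a regular graph.*

- **Yes:** *Some $S$ with $|S|=\delta|\mathcal V|$ has $e(S)\ge(1-\eta)\,\delta$.*
- **No:** *Every $S$ with $|S|=\delta|\mathcal V|$ has $e(S)\le\eta\,\delta$.*

We may assume that $\delta|\mathcal V|$ is an integer and is at least two. Throughout, we allow distinct points of a metric space to be at distance zero. We call $f$ *Lipschitz* if $|f(X)-f(X')|\le\mathsf{dist}(X,X')$ for all $X$ and $X'$.

**Construction:** We first make the degree constant. Let $\Delta$ be the degree of the graph, and let $\mathcal W=\mathcal V\times\{1,\dots,\Delta\}$ be its set of half-edges. For $w\in\mathcal W$, let $\mathsf{opp}(w)$ be the other half of the same edge.

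Fix a regular multigraph on $\{1,\dots,\Delta\}$ whose random walk has all nontrivial eigenvalues in $[-1/2,1/2]$. Such expanders can be constructed in polynomial time with a degree that is an absolute constant; see, for example, Dinur (2007). Form a graph $H$ on $\mathcal W$ by joining $w$ to $\mathsf{opp}(w)$, and joining $(v,a)$ to $(v,a')$ when $a$ and $a'$ are adjacent in the expander. The degree of $H$ is at most an absolute constant $D\ge2$. Let $d_H$ be the shortest path distance in $H$.

A *point* is a pair $(w,t)\in\mathcal W\times[0,1]$, and we call $t$ its height. For a parameter $\tau>0$ with $1/\tau$ an integer, define
$$d_0\big((w,t),(w',t')\big)=\min\Big\{t+t',\ \max\{|t-t'|,\ \tau\,d_H(w,w')\}\Big\}.$$
The inner maximum satisfies the triangle inequality and is at least $|t-t'|$. It follows that $d_0$ satisfies the triangle inequality as well. A point can either move slowly through $H$, or descend to height zero and come back up anywhere.

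For an integer $L\ge1/\delta$, let $\Omega=(\mathcal W\times[0,1])^L$, with the uniform distribution and the distance
$$\mathsf{dist}(X,X')=\min_\pi\ \max_{i=1,\dots,L}\ d_0(X_i,X'_{\pi(i)}),$$
where $\pi$ ranges over permutations. In the next lemma, we use a set with few outgoing edges to build a Lipschitz function that is spread out.

**Lemma 5.1 (Spread)** *In the Yes case, there is a Lipschitz function $f$ on $\Omega$ such that every closed interval $I$ satisfies*
$$\mathbb P\{f\in I\}\le e^{-L\delta}+L\delta\,\big(|I|+\eta D^{1/\tau}\big).$$

*Proof:* Let $S'=S\times\{1,\dots,\Delta\}$, and define
$$\varphi(w,t)=\min\{t,\ [1-\tau\,d_H(w,S')]^+\},\qquad f(X)=\max_i\varphi(X_i).$$
The values of $\varphi$ at two points differ by at most $\max\{|t-t'|,\tau d_H(w,w')\}$. Since $0\le\varphi(w,t)\le t$, they also differ by at most $t+t'$. Thus, $f$ is Lipschitz.

Let $B=\{w\notin S':d_H(w,S')<1/\tau\}$. At most $\eta\delta|\mathcal W|$ half-edges outside $S'$ are adjacent to $S'$ in $H$, and every element of $B$ is within distance $1/\tau-2$ of one of them. Therefore, $|B|\le D^{1/\tau}\eta\delta|\mathcal W|$. The probability that some $w_i$ lies in $B$ is at most $L\delta\eta D^{1/\tau}$.

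Outside this event, $f$ equals $f_0=\max\{t_i:w_i\in S'\}$, where the empty maximum is zero. We have $\mathbb P\{f_0\le s\}=(1-\delta(1-s))^L$ for $s\in[0,1]$. This distribution has an atom of size at most $e^{-L\delta}$ at zero, and a density of at most $L\delta$ elsewhere. ■

In the No case, every Lipschitz function is nearly constant. The idea is that the effect of one point on the function is small on average over $\mathcal V$, and small functions have little correlation across an edge. However, moving all points across an edge barely changes the function. These two facts are compatible only if the variance is small.

**Lemma 5.2 (Concentration)** *In the No case, every Lipschitz function $f$ on $\Omega$ and every positive integer $M$ satisfy*
$$\mathrm{Var}(f)\le6\tau^2+\frac1M+18\,M^2L\delta\,\eta.$$

*Proof:* We proceed in four steps.

*Small functions have little correlation.* We claim that any $g,g':\mathcal V\to[0,1]$ with averages at most $M\delta$ satisfy
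$$\mathbb E\{g(v)\,g'(v')\}\le9M^2\eta\delta.\tag{2}$$
The left side is bilinear, so it suffices to consider the extreme points. These are the indicators of two sets of size at most $M\delta|\mathcal V|$. Split each set into at most $3M$ pieces of size at most $\delta|\mathcal V|/2$. The union of any two pieces lies in a set of size $\delta|\mathcal V|$, so each pair of pieces contributes at most $\eta\delta$. The claim follows.

*Reduction to a covariance.* Write $X=(\boldsymbol v,\boldsymbol a,\boldsymbol t)$, where $w_i=(v_i,a_i)$. Let $\overline f(\boldsymbol v,\boldsymbol t)$ be the average of $f$ over $\boldsymbol a$. If every $a_i$ takes an independent step in the expander, then $f$ changes by at most $\tau$. The nontrivial eigenvalues of this product walk are at most $1/2$, so the variance over $\boldsymbol a$ is at most the expected squared change in one step. Thus, $\|f-\overline f\|_2\le\tau$.

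Obtain $X'$ from $X$ by replacing every $w_i$ with $\mathsf{opp}(w_i)$. Then $X'$ is uniform and $\mathsf{dist}(X,X')\le\tau$, so $\|\overline f(X)-\overline f(X')\|_2\le3\tau$. Letting $\Gamma=\mathrm{Cov}(\overline f(X),\overline f(X'))$, we get
$$\mathrm{Var}(f)=\|f-\overline f\|_2^2+\tfrac12\|\overline f(X)-\overline f(X')\|_2^2+\Gamma\le6\tau^2+\Gamma.\tag{3}$$

*The effect of one point.* Let $Y_i=(v_i,t_i)$. By the definition of $\mathsf{dist}$, the function $\overline f$ has three properties. It is symmetric in $Y_1,\dots,Y_L$. It does not depend on $v_i$ when $t_i=0$. It is 1-Lipschitz in $\boldsymbol t$ under the maximum norm. By the last property and Rademacher's theorem, the partial derivatives with respect to the heights satisfy
$$\textstyle\sum_{i=1}^L|\partial_i\overline f|\le1\quad\text{almost everywhere.}\tag{4}$$

Let $m_i(Y_1,\dots,Y_i)$ be the average of $\overline f$ over $Y_{i+1},\dots,Y_L$, and define
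$$h_i=m_i\big(Y_{<i},(v_i,t_i)\big)-m_i\big(Y_{<i},(v_i,0)\big),\qquad g_i(v)=\mathbb E\big\{|\partial_i\overline f|\ \big|\ Y_{<i},\ v_i=v\big\}.$$
The subtracted term in $h_i$ depends only on $Y_{<i}$. Integrating $\partial_i\overline f$ from zero to $t_i$ gives $|h_i|\le g_i(v_i)\le1$. By (4) and symmetry, first among $Y_i,\dots,Y_L$ and then among all points, we almost surely have
$$\frac1{|\mathcal V|}\sum_{v}g_i(v)\le\frac1{L-i+1},\qquad\text{and also}\qquad\mathbb E\{h_i^2\}\le\mathbb E\{|h_i|\}\le\frac1L.\tag{5}$$

*Bounding the covariance.* Define $Y'_i$, $h'_i$ and $g'_i$ in the same way from $X'$. The pairs $(Y_i,Y'_i)$ are independent across $i$, and $(v_i,v'_i)$ is a uniformly random oriented edge. Let $\mathbb E_i$ denote expectation conditional on the first $i-1$ pairs. As we reveal the pairs in order, the martingale differences of $\overline f(X)$ and $\overline f(X')$ are $h_i-\mathbb E_ih_i$ and $h'_i-\mathbb E_ih'_i$. Therefore,
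$$\Gamma=\sum_{i=1}^L\mathbb E\big\{(h_i-\mathbb E_ih_i)(h'_i-\mathbb E_ih'_i)\big\}.$$

At most $L/M$ indices satisfy $L-i+1\le L/M$. By the Cauchy-Schwarz inequality and (5), each contributes at most $1/L$. For every other index, (5) shows that $g_i$ and $g'_i$ have averages at most $M/L\le M\delta$, so
$$\mathbb E_i\big\{(h_i-\mathbb E_ih_i)(h'_i-\mathbb E_ih'_i)\big\}\overset{(a)}{\le}\mathbb E_i\{g_i(v_i)\,g'_i(v'_i)\}+\mathbb E_i\{g_i(v_i)\}\,\mathbb E_i\{g'_i(v'_i)\}\overset{(b)}{\le}18M^2\eta\delta.$$
Here, (a) uses $|h_i|\le g_i(v_i)$ and $|h'_i|\le g'_i(v'_i)$. In (b), we apply (2) once to $g_i$ and $g'_i$, and once to the constant functions equal to their averages. Thus, $\Gamma\le1/M+18M^2L\delta\eta$, and the result follows from (3). ■

We now discretize the heights and choose the parameters. The order of the quantifiers matters, because $\sigma$ can be arbitrarily small relative to $\ell$.

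**Theorem 5.3 (Spread or Concentrated)** *Assume SSEH. For every $\epsilon\in(0,1)$, there is a rational $\ell>0$ with the following property. For every $\sigma>0$, it is NP-hard to distinguish two cases for a finite metric space $\mathcal U$ with rational distances.*

- **Spread:** *There is a Lipschitz function on $\mathcal U$ that maps at most $\epsilon|\mathcal U|$ elements into any closed interval of length $\ell$.*
- **Concentrated:** *Any two subsets of $\mathcal U$ with at least $\epsilon|\mathcal U|$ elements each are at distance at most $\sigma$.*

*Proof:* Let $\Lambda=\lceil\log(3/\epsilon)\rceil$ and fix a positive rational $\ell\le\epsilon/(6(\Lambda+1))$. Given $\sigma$, choose $\tau$ and $M$, and then $\eta$, such that
$$6\tau^2+\frac1M+18M^2(\Lambda+1)\,\eta<\frac{\epsilon^2\sigma^2}4,\qquad(\Lambda+1)\,\eta\,D^{1/\tau}\le\frac\epsilon3.$$
Take $\delta$ from SSEH and set $L=\lceil\Lambda/\delta\rceil$, so that $1\le\Lambda\le L\delta\le\Lambda+1$.

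Fix an integer $J$ with $1/J\le\min\{\ell/2,\sigma/4\}$. Let $\mathcal U\subseteq\Omega$ consist of the elements whose heights all lie in $\{1/J,2/J,\dots,1\}$. Since $L$ and $J$ are constants, we can compute $\mathcal U$ and its distances in polynomial time. Rounding all heights up maps the uniform distribution on $\Omega$ to that on $\mathcal U$, and moves each element by at most $1/J$.

In the Yes case, use the function in Lemma 5.1. Rounding changes its value by at most $\ell/2$. Thus, the fraction of $\mathcal U$ that it maps into an interval of length $\ell$ is at most $e^{-\Lambda}+(\Lambda+1)(2\ell+\eta D^{1/\tau})\le\epsilon$.

In the No case, assume that $T,T'\subseteq\mathcal U$ each have at least $\epsilon|\mathcal U|$ elements and are at distance more than $\sigma$. The function $f(X)=\mathsf{dist}(X,T)$ is Lipschitz on $\Omega$. Each of the events $f\le\sigma/4$ and $f\ge3\sigma/4$ has probability at least $\epsilon$. Therefore, $\mathrm{Var}(f)\ge\epsilon^2\sigma^2/4$, which contradicts Lemma 5.2. ■

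## 6. Optimality of the Candidate Assortments

We turn the metric space into totally unimodular constraints. Think of each $u\in\mathcal U$ as an item that we may offer in one of $k$ classes, such as price tiers, where similar items cannot appear in different classes. We use a binary variable $x_{uc}$ for offering item $u$ in class $c$, together with auxiliary binary variables $p_{uc}$ and $q_{uc}$. The constraints are
$$x_{uc}=p_{uc}-q_{uc}\quad\forall\,u,\ c,\qquad\qquad p_{u',c+1}\le q_{uc}\quad\forall\,c<k,\ \mathsf{dist}(u,u')\le\sigma.\tag{Tiers}$$
Each row has one $+1$ and one $-1$ among the auxiliary variables, and each $x_{uc}$ appears in a single equation. Thus, the constraint matrix is totally unimodular. We call $\alpha_c=\sum_ux_{uc}/|\mathcal U|$ the *share* of class $c$.

**Lemma 6.1 (Hidden Mixtures)** *Assume SSEH. For all $k\ge2$ and $\epsilon\in(0,1)$, there is a polynomial-time reduction from an NP-hard promise problem to the* Tiers *constraints with the following properties.*

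- *In the Yes case, for every probability vector $\boldsymbol\theta$, some feasible solution has $|\alpha_c-\theta_c|\le\epsilon$ for all $c$.*
- *In the No case, every feasible solution has at most one class with $\alpha_c\ge\epsilon$.*

*Proof:* Apply Theorem 5.3 with $\sigma=\ell/k$. In the Spread case, let $f$ be the given function and let $u$ be uniform on $\mathcal U$. Set $\Theta_c=\theta_1+\dots+\theta_c$ for $c=0,\dots,k$. Let $z_c$ be the smallest value taken by $f$ with $\mathbb P\{f\le z_c\}\ge\Theta_c$. Since $\mathbb P\{f<z_c\}\le\Theta_c$, we have
$$\Theta_c\le\mathbb P\{f\le z\}\le\Theta_c+\epsilon\qquad\text{for all }z\in[z_c,z_c+\ell].\tag{6}$$

Set $p_{uc}=1$ if and only if $f(u)>z_{c-1}+c\sigma$. Set $q_{uc}=1$ if and only if $f(u)>z_c+c\sigma$. Then $q_{uc}\le p_{uc}$, so $x_{uc}$ is binary. If $p_{u',c+1}=1$ and $\mathsf{dist}(u,u')\le\sigma$, then $f(u)\ge f(u')-\sigma>z_c+c\sigma$, so $q_{uc}=1$. Thus, the solution is feasible. The share of class $c$ is $\mathbb P\{z_{c-1}+c\sigma<f\le z_c+c\sigma\}$, which is within $\epsilon$ of $\theta_c$ by (6).

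Consider the Concentrated case. Using the constraints with $u'=u$, every feasible solution satisfies $p_{u1}\ge q_{u1}\ge p_{u2}\ge\dots\ge q_{uk}$. If classes $c<c'$ both have shares of at least $\epsilon$, then there are $u$ and $u'$ within distance $\sigma$ with $x_{uc}=x_{u'c'}=1$. We get $1=p_{u'c'}\le p_{u',c+1}\le q_{uc}=0$, a contradiction. ■

**Theorem 6.2 (Exact Threshold)** *Assume SSEH and let $\Phi$ be regular. Fix rational $\boldsymbol y_1,\dots,\boldsymbol y_k\in\mathcal Y$, a probability vector $\boldsymbol\theta$, and constants $\underline Z$ and $\overline Z$ with*
$$\max_c\Phi(\boldsymbol y_c)<\underline Z<\overline Z<\Phi\Big(\sum_c\theta_c\,\boldsymbol y_c\Big).$$
*It is NP-hard to distinguish $Z^*\ge\overline Z$ from $Z^*\le\underline Z$, even when every attribute vector is a multiple of some $\boldsymbol y_c$. Consequently, approximating the* Tradeoff *problem within any constant ratio in $(\rho(\Phi),1]$ is NP-hard.*

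*Proof:* Treat each variable in Lemma 6.1 as a product. Give product $(u,c)$ the attributes $\boldsymbol y_c/|\mathcal U|$, and give the auxiliary products zero attributes. A solution with shares $\boldsymbol\alpha$ has value $g(\boldsymbol\alpha)=\Phi(\sum_c\alpha_c\boldsymbol y_c)$. By (A3), $g$ is uniformly continuous on $[0,1]^k$.

In the Yes case, some feasible $\boldsymbol\alpha$ is within $\epsilon$ of $\boldsymbol\theta$ in every coordinate. In the No case, every feasible $\boldsymbol\alpha$ is within $\epsilon$ of a vector in $[0,1]^k$ with at most one nonzero coordinate. By (A1), $g$ is at most $\max_c\Phi(\boldsymbol y_c)$ at such a vector. Choosing $\epsilon$ small enough proves the first statement. The second follows because we can make $\underline Z/\overline Z$ arbitrarily close to $\rho(\Phi)$. ■

The auxiliary products need not have zero attributes. By (A3), the proof also works if we divide a sufficiently small positive multiple of a nonzero $\boldsymbol y_c$ among them.

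We say that a problem has *threshold* $\rho$ if every constant ratio below $\rho$ is attainable in polynomial time and, under SSEH, every constant ratio in $(\rho,1]$ is NP-hard. By Theorems 3.1 and 6.2, every regular objective has threshold $\rho(\Phi)$.

## 7. Applications to Choice Models

In this section, we derive Table 1. All parameters of the objectives are fixed rational numbers. The vectors $\boldsymbol y_c$ that we use for hardness are attribute vectors of single products, so the hard instances are valid instances of each choice model.

### 7.1 Customer-Centric Objectives under the Multinomial Logit Model

The utility of the chosen alternative has the Gumbel distribution with location $\log(1+V)$ and scale one. Thus, every criterion based on this distribution is a function of the purchase probability $q=V/(1+V)$. We consider
$$\Phi(R,V)=\frac R{1+V}+\psi(q),$$
where $\psi$ is continuous and nondecreasing on $[0,1)$ with $\psi(0)=0$. The weighted expected utility corresponds to $\psi(q)=-\lambda\log(1-q)$. With the convention $0/0=0$, we measure the failure of convexity by
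$$\kappa(\psi)=\sup_{0\le q_1\le q_2<1,\ \theta\in[0,1]}\ \frac{\psi(\theta q_1+(1-\theta)q_2)-\theta\,\psi(q_1)-(1-\theta)\,\psi(q_2)}{\psi(q_2)}.$$

**Proposition 7.1 (Multinomial Logit)** *We have $\rho(\Phi)=1/(1+\kappa(\psi))$. In particular, if $\Phi$ is regular and P ≠ NP, then there is an FPTAS if and only if $\psi$ is convex.*

*Proof:* The projective map $(R,V)\mapsto(r,q)=(R,V)/(1+V)$ takes convex hulls to convex hulls. Thus, we can compute the mixing ratio for the function $r+\psi(q)$.

Consider a finite set on which this function is at most $m$. Any point of its convex hull can be moved upward in $r$ until it lies on a segment between two points of the set, say with $q_1\le q_2$. The value there is at most $m+\kappa(\psi)\,\psi(q_2)\le(1+\kappa(\psi))\,m$.

Conversely, for $0<q_1\le q_2$, the points $(\psi(q_2)-\psi(q_1),\,q_1)$ and $(0,q_2)$ both have value $\psi(q_2)$. The value of their mixture exceeds $\psi(q_2)$ by the numerator in the definition of $\kappa(\psi)$. By continuity, excluding $q_1=0$ does not change the supremum. ■

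The first part of the proof uses only the vertices on the upper boundary of the polygon $\{\boldsymbol y(\boldsymbol x):\boldsymbol x\in\mathcal P\}$. The parametric LP of Sumida et al. (2021) generates these vertices. Their collection therefore attains the mixing ratio for every $\psi$, although it is not guaranteed to have polynomial size.

A customer with constant absolute risk aversion $a>0$ values a realized utility $U$ by $-e^{-aU}$. For the Gumbel distribution above, $\mathbb E\{e^{-aU}\}$ is proportional to $(1+V)^{-a}$. Her gain over the no-purchase option therefore gives $\psi(q)=\lambda\,(1-(1-q)^a)$ for a weight $\lambda>0$. This function is increasing and concave in $V$, and the resulting objective is regular.

**Corollary 7.2 (Risk Aversion)** *If $a\le1$, then there is an FPTAS. If $a>1$, then under SSEH the threshold is $1/\big(1+(a-1)\,a^{-a/(a-1)}\big)$, which equals $4/5$ at $a=2$.*

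*Proof:* If $a\le1$, then $\psi$ is convex. If $a>1$, then $\psi$ is concave, so moving $q_1$ to zero only lowers the chord. Thus, $\kappa(\psi)$ is the supremum of $\psi(sq_2)/\psi(q_2)-s$ over $s\in[0,1]$ and $q_2\in(0,1)$. The reciprocal of the elasticity of $\psi$ is
$$\frac{\psi(q)}{q\,\psi'(q)}=\int_0^1\Big(\frac{1-tq}{1-q}\Big)^{a-1}dt,$$
which increases in $q$. Since the elasticity decreases, $\psi(sq_2)/\psi(q_2)$ increases in $q_2$. Letting $q_2\to1$, we get $\kappa(\psi)=\max_s\{1-(1-s)^a-s\}=(a-1)\,a^{-a/(a-1)}$. ■

A firm may prefer to set targets for the two criteria instead of weighting them. For deterministic assortments, this change removes every constant guarantee.

**Corollary 7.3 (Revenue and Utility Targets)** *Assume SSEH and fix $\epsilon\in(0,1/4)$. It is NP-hard to distinguish instances in which some feasible assortment has expected revenue and expected utility both at least $1/4$ from instances in which every feasible assortment has one of them at most $\epsilon$.*

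*Proof:* Use Theorem 6.2 with the regular objective $\min\{R/(1+V),\,\log(1+V)\}$ and the points $(r,q)=(1,q_1)$ and $(0,1/2)$. For small $q_1>0$, both have value below $\epsilon$. Their midpoint has value at least $\log(4/3)>1/4$. ■

### 7.2 Nested Logit Model

The products are partitioned into $K$ nests with dissimilarity parameters $\gamma_j\in(0,1]$. Let $V_j$ and $R_j$ be the sums of $v_i$ and $r_iv_i$ over the offered products in nest $j$. Treating the terms for empty nests as zero, define
$$P=\sum_jR_jV_j^{\gamma_j-1},\qquad Q=\sum_jV_j^{\gamma_j}.$$
The expected revenue is $P/(1+Q)$, and the net expected utility is $\log(1+Q)$ (McFadden 1978). For $\lambda\ge0$, we consider $\Phi=P/(1+Q)+\lambda\log(1+Q)$.

**Proposition 7.4 (Equal Dissimilarities)** *If $\gamma_j=\gamma$ for all $j$, then $\rho(\Phi)=K^{\gamma-1}$. Under SSEH, this number is the threshold for every fixed $K$ and $\lambda\ge0$.*

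*Proof:* Scaling $\boldsymbol y$ by $t$ scales both $P$ and $Q$ by $t^\gamma$, which gives (A1). The ratios $R_j/V_j$ are bounded on any finitely generated cone, which gives (A3). Conditions (A2) and (A4) are immediate.

For the upper bound, let $\boldsymbol y_c$ have $R_c=V_c=t$ in nest $c$ and zeros elsewhere. As $t\to0$, its value is asymptotic to $(1+\lambda)\,t^\gamma$. The value of the equal mixture of these $K$ vectors is asymptotic to $(1+\lambda)\,K(t/K)^\gamma$. Thus, $\rho(\Phi)\le K^{\gamma-1}$.

For the lower bound, consider any mixture $\sum_c\theta_c\boldsymbol y_c$. Let $(P_c,Q_c)$ be the values at $\boldsymbol y_c$, and let $(\overline P,\overline Q)$ be those at the mixture. Set $p=1/\gamma$, $\chi=K^{1-\gamma}$ and $\|z_c\|=(\sum_c\theta_c|z_c|^p)^{1/p}$. For all $s\ge0$, we claim that
$$\overline P+s\,\overline Q\le\chi\,\|P_c+s\,Q_c\|,\qquad\|Q_c\|\le\overline Q.\tag{7}$$
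To see the first inequality, write $P+sQ=\sum_jB_j$ with $B_j=(R_j+sV_j)V_j^{\gamma-1}$. Each $B_j^p=(R_j+sV_j)^pV_j^{1-p}$ is convex, being the perspective of a convex function. The inequality then follows from $\sum_jB_j^p\le(\sum_jB_j)^p\le K^{p-1}\sum_jB_j^p$. The second inequality is the triangle inequality for $\|\cdot\|$, applied to the sum over the nests.

Let $m=\max_c\Phi(\boldsymbol y_c)$ and $h(u)=(1+u)(m-\lambda\log(1+u))$. The function $h$ is concave, and $P_c\le h(Q_c)$ for all $c$. Let $u_0$ maximize $h$ over $[\overline Q/\chi,\,\overline Q]$, and let $\alpha+\beta u$ be the tangent at $u_0$. Then $\alpha\ge h(0)\ge0$ and $P_c\le\alpha+\beta Q_c$.

If $\beta\ge0$, then $\beta=0$ or $u_0=\overline Q$, so (7) with $s=0$ gives $\overline P\le\chi(\alpha+\beta\overline Q)=\chi h(u_0)$. If $\beta<0$, then $u_0=\overline Q/\chi$, so (7) with $s=-\beta$ gives $\overline P\le\chi\alpha+\beta\overline Q=\chi h(u_0)$. In both cases,
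$$\frac{\overline P}{1+\overline Q}\overset{(a)}{\le}\frac{\overline P}{1+u_0}\le\chi m-\lambda\chi\log(1+u_0)\overset{(b)}{\le}\chi m-\lambda\log(1+\overline Q),$$
where (a) uses $u_0\le\overline Q$ and (b) uses $(1+u_0)^\chi\ge1+\chi u_0\ge1+\overline Q$. Thus, the mixture has value at most $\chi m$. ■

With unequal dissimilarities, (A1) can fail. We handle this case directly through Theorem 5.3.

**Proposition 7.5 (Unequal Dissimilarities)** *Assume SSEH. If $\gamma_1<\gamma_2$, then for every $\lambda\ge0$, attaining any positive constant ratio is NP-hard, even with two nests and only precedence constraints.*

*Proof:* Fix a small rational $\theta\in(0,1/2)$, and use Theorem 5.3 with $\epsilon=\theta^2$ and $\sigma=\ell$. For each $u\in\mathcal U$, create a premium product in nest 1 with revenue $r$ and weight $1/|\mathcal U|$. Also create a basic product in nest 2 with revenue zero and weight $1/(\theta|\mathcal U|)$. Offering premium product $u$ requires offering all basic products within distance $\sigma$ of $u$. If we offer fractions $\alpha$ and $\beta$ of the premium and basic products, then the expected revenue is
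$$\frac{r\,\alpha^{\gamma_1}}{1+\alpha^{\gamma_1}+(\beta/\theta)^{\gamma_2}}.$$

In the Spread case, let $z$ be the smallest value with $\mathbb P\{f\le z\}\ge\theta$. Offer the premium products with $f\le z$ and the basic products with $f\le z+\sigma$. This assortment is feasible. As in (6), we have $\alpha\ge\theta$ and $\beta\le2\theta$, so the revenue is at least $r\,\theta^{\gamma_1}/4$.

In the Concentrated case, every feasible assortment has $\alpha<\theta^2$ or $\beta>1-\theta^2$. The revenue is therefore at most $r\max\{\theta^{2\gamma_1},(2\theta)^{\gamma_2}\}$.

The ratio between the two revenue bounds tends to zero with $\theta$. The expected utility is at most $\log(2+1/\theta)$, so its contribution is negligible once we choose $r$ large enough. ■

### 7.3 Mixture of Multinomial Logit Models

A customer belongs to segment $j\in\{1,\dots,K\}$ with probability $\pi_j>0$, and each segment has its own nonnegative preference weights. For $\lambda\ge0$, we obtain the regular objective
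$$\Phi=\sum_{j=1}^K\pi_j\Big\{\frac{R_j}{1+V_j}+\lambda\log(1+V_j)\Big\}.$$

**Proposition 7.6 (Mixtures)** *We have $\rho(\Phi)=1/K$. Under SSEH, this number is the threshold for every fixed $K$ and $\lambda\ge0$.*

*Proof:* Each term is nonnegative, and it is quasiconvex by Proposition 7.1. At any mixture, some term contributes at least a $1/K$ fraction of the value. This term is at least as large at one of the mixed points, so $\rho(\Phi)\ge1/K$.

Conversely, let $\boldsymbol y_c$ describe a product with revenue $t/\pi_c$, weight $t$ in segment $c$ and weight zero elsewhere. As $t\to\infty$, each $\boldsymbol y_c$ has value asymptotic to $t$. Their equal mixture has value asymptotic to $Kt$. ■

Thus, optimizing for each segment separately and keeping the best of the $K$ assortments is essentially optimal in the worst case, under SSEH and P ≠ NP.

## 8. Conclusion

Under SSEH, we determined the approximation threshold of every regular objective with a fixed number of attributes under totally unimodular constraints. For the multinomial logit model, the result explains why the expected utility is tractable: it is convex in the purchase probability, and among regular additive customer-centric criteria, only the convex ones admit an FPTAS unless P = NP.

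Several questions remain. We do not know whether the exact thresholds follow from P ≠ NP alone. Natural subclasses of totally unimodular matrices may have better thresholds. Lastly, our characterization does not cover models whose number of attributes grows with the input, such as the paired combinatorial logit model.
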